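# SPARSITY UNDER MARGINALIZATION: GAUSSIAN FIELDS IN EVERY DIMENSION WITH EXACTLY SPARSE CONCENTRATION MATRICES AT RANDOM SITES

Claude

*Autonomous unpublished manuscript*

For every $d\ge1$ and $0<H<1$ we construct a Gaussian field on $[0,1]^d$ with two properties. Its prediction variance at any point is comparable to the $2H$th power of the distance to the nearest observation. Its inverse covariance matrix at $n$ independent random sites has $O(n)$ nonzero entries in expectation, provided the design density lies between prescribed positive bounds. The field depends neither on $n$ nor on the sites. It is not required to be stationary, but its covariance can be taken uniformly close to any continuous correlation function. For $d>2H$, a mean-square continuous field with the first property whose random margins are Markov perfect has almost surely no zero entries at all.

*Key words and phrases.* Covariance selection, marginalization, Markov perfect, Gaussian random field, sparse precision matrix, screening, percolation.

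**0. Introduction.** A covariance selection model [Dempster (1972)] is specified by zeros in the inverse covariance matrix, and these zeros are easily lost when variables are integrated out. Frydenberg (1990) made this precise. He proved that graphical interaction models are Markov perfect, meaning that all their conditional independencies come from separation in the graph. He deduced that a margin obeys the induced subgraph exactly when every removed component has a complete boundary. Otherwise marginalization fills in edges.

These results concern a whole class of distributions. They leave open whether a single large system of dependent variables can have typical margins that are sparse at every size. The question matters most in spatial statistics, where the data are a margin of a random field and sparsity is what makes computation feasible [Rue and Held (2005)]. On the line, the Ornstein–Uhlenbeck process has a tridiagonal concentration matrix at any set of sites. There are related Markov fields on metric graphs [Bolin, Simas and Wallin (2024)], which are again one-dimensional.

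In higher dimensions the existing methods give something less. The distributions of Vecchia (1988) depend on the set of sites and are in general not margins of one field. The fields of Lindgren, Rue and Lindström (2011), Datta, Banerjee, Finley and Gelfand (2016) and Katzfuss (2017) are sparse in terms of auxiliary variables on a mesh or reference set, and integrating these out creates edges. The screening results of Stein (2002) and the factorizations of Schäfer, Katzfuss and Owhadi (2021) are asymptotic or approximate.

We show that exact sparsity is possible in every dimension. Fix $d$, an exponent $0<H<1$, and positive upper and lower bounds for the density from which sites are independently drawn. We construct one continuous Gaussian field on $[0,1]^d$ such that:

1. The prediction variance at any point, given any finite set of observations, is comparable to the $2H$th power of the distance to that set. This is the order found for a Matérn field of smoothness $H$, and it excludes examples that are one-dimensional in disguise.
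2. The concentration graph of $n$ random sites has $O(n)$ edges in expectation.
3. Hence the exact kriging predictor at a new random site uses a bounded expected number of the $n$ observations.

Such fields approximate every continuous correlation function uniformly. We know of no earlier field with the first two properties for $d\geq2$. The result is an existence theorem: the constants are very large, and we make no claim about stationarity or about arbitrary deterministic designs.

Section 1 fixes the notation. Section 2 shows that separation in a graph cannot produce such a field when $d>2H$. Section 3 gives the mechanism used instead, by which one observation cancels an interaction between two hidden variables exactly. The field is built in Section 4, and its prediction variances are estimated in Section 5. Section 6 factorizes its marginal densities. In Section 7 a percolation argument shows that the factors are small and gives the main theorem.

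Three ingredients have older sources. The subdivision in Section 3 is Lévy's construction of the Brownian bridge, parallel Brownian strands occur in Burdzy and Pal (2011), and building a Hölder embedding scale by scale is in the spirit of Assouad (1983).

**1. Preliminaries and notation.** Apart from the sites, all random variables are jointly Gaussian with mean zero. We write $\|U\|^2=\operatorname{Var}U$ and call $1-\operatorname{Var}U$ the *deficit* of $U$. A variable is *fresh* if it is independent of everything introduced before, and the letter $\xi$ denotes fresh standard normal variables. An *affine combination* has nonrandom coefficients with sum one. Distances in $\mathbb R^d$ are in the maximum norm.

A field $X$ on $[0,1]^d$ has *exponent* $H$ if there are positive constants $c_1,c_2$ such that
$$c_1\operatorname{dist}(t,S)^{2H}\le \operatorname{Var}\{X(t)\mid X(s),\,s\in S\}\le c_2\operatorname{dist}(t,S)^{2H}\tag{1.1}$$
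for every $t$ and every finite nonempty $S$. Such a field has a regular covariance matrix at distinct sites.

For $\kappa\ge1$, a *$\kappa$-design* is a sequence $t_1,t_2,\dots$ of independent sites with a common density lying between $1/\kappa$ and $\kappa$. The *concentration graph* $G_n$ joins distinct $i,j\le n$ when the $(i,j)$ entry of the inverse covariance matrix of $X(t_1),\dots,X(t_n)$ is nonzero. If the density of this vector is a product of positive factors, then $i$ and $j$ can be adjacent only if some factor involves both. The distribution is *Markov perfect* if each of its conditional independencies corresponds to a separation in $G_n$.

We need two standard facts.

LEMMA 1.1. *Let $\mu$ be a probability measure, and consider an event that depends only on the points of a sample lying in a set $A$. Its probability for $n$ independent points from $\mu$ is at most $C\sqrt n$ times its probability for a Poisson process of intensity $n\mu$. If $\mu(A)\le\frac12$, the factor can be taken to be $C$. Here $C$ is an absolute constant.*

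PROOF. The sample is the Poisson process conditioned to have $n$ points. On configurations with $j$ points in $A$, the likelihood ratio is
$$P\{\mathrm{Po}(n-n\mu(A))=n-j\}\big/P\{\mathrm{Po}(n)=n\}.$$
Both bounds follow from Stirling's formula. □

LEMMA 1.2. *Let $f$ be a continuous map from a closed box into $L^2$ whose range has an affine hull of dimension $r-1$. There are points $p_1,\dots,p_r$ and continuous functions $w_i$ such that $f=\sum_i w_if(p_i)$, $\sum_iw_i=1$, $w_i(p_j)=\delta_{ij}$ and $|w_i|\le1$.*

PROOF. Choose the $p_i$ to maximize the volume of the simplex with vertices $f(p_i)$, and let the $w_i$ be barycentric coordinates. Cramer's rule gives $|w_i|\le1$. □

**2. Markov perfect fields.** We first show that the zeros we seek cannot be explained by graphs alone.

THEOREM 2.1. *Let $X$ have unit variance, continuous covariance and exponent $H$, where $d>2H$. Suppose that under some $\kappa$-design the distribution of $X(t_1),\dots,X(t_n)$ is almost surely Markov perfect for every $n$. Then every $G_n$ is almost surely complete.*

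PROOF. Almost surely any two sites are linked by a finite sequence of sites in which consecutive ones are close, and hence correlated. The two sites then lie in the same component of $G_n$ for large $n$. By Markov perfectness they are correlated.

Suppose the conclusion fails. Take the least $r$ such that, with positive probability, $X(t_1)$ and $X(t_2)$ are independent given the values at $r$ further sites. We have just seen that $r\ge1$. By Fubini's theorem we may fix $t_1,t_2$ and a set $S$ of $r-1$ sites with the following properties:

- The partial correlation $\rho$ of $X(t_1)$ and $X(t_2)$ given $X(S)$ is nonzero.
- The set $A$ of points $t$ with $X(t_1)\perp X(t_2)\mid X(S),X(t)$ has positive measure.
- Almost every finite extension of the design is Markov perfect.

Add $n$ random sites. In the concentration graph with $S$ deleted, $t_1$ and $t_2$ are connected, and each new site in $A$ separates them. List these sites as $u_1,\dots,u_q$ in their order along a path from $t_1$ to $t_2$. Given $X(S)$, the values at $t_1,u_1,\dots,u_q,t_2$ form a Markov chain, so the consecutive partial correlations $\rho_i$ have product $\rho$. Therefore
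$$\sum_{i\le q}\operatorname{Var}\{X(u_i)\mid\text{all other values}\}\le\sum_i(1-\rho_i^2)\le-\log\rho^2 .$$

On the other hand, with probability bounded away from zero, a given new site lies in $A$ and at distance at least $n^{-1/d}$ from all the others. By (1.1) the expectation of the left side is at least a constant times $n^{1-2H/d}$. This is a contradiction for large $n$. □

**3. Wires.** The hidden variables of our field will interact through pairs of the following kind.

DEFINITION 3.1. A *wire* is a pair $(U,U')$ of variables of variance one with $D=\operatorname{Var}(U-U')>0$. The two variables are its *ends*, $D$ is its *length*, and $\phi(u,u')=\exp\{-(u-u')^2/2D\}$ is its *link factor*.

To *subdivide* a wire at $0<\theta_1<\dots<\theta_r<1$ is to introduce the variables $W(\theta_i)$, where
$$W(\theta)=(1-\theta)U+\theta U'+\sqrt D\,\beta(\theta)$$
and $\beta$ is a fresh standard Brownian bridge. Since
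$$\operatorname{Var}\{(1-\theta)U+\theta U'\}=1-\theta(1-\theta)D,\tag{3.1}$$
each $W(\theta)$ has variance one. The pair $(W(\theta),W(\theta'))$ is a wire of length $|\theta-\theta'|D$, called a *subwire*. The usual formula for the density of a Brownian bridge reads
$$\phi(u,u')\,p(w_1,\dots,w_r\mid u,u')=\text{const}\times\prod_{i=0}^r\phi(w_i,w_{i+1}),\tag{3.2}$$
where $w_0=u$, $w_{r+1}=u'$, and each link factor is formed with its own length.

The next lemma is the source of the cancellations.

LEMMA 3.2. *Let $(U,U')$ be a wire. Suppose $Y$ has variance one and is the sum of an affine combination of $U,U'$ and a nondegenerate variable independent of them. Then $\phi(u,u')p(y\mid u,u')$ is a function of $(u,y)$ times a function of $(u',y)$.*

PROOF. Let the combination be $(1-\theta)U+\theta U'$. By (3.1) the independent part has variance $\theta(1-\theta)D$. Now use the identity
$$\frac{(u-u')^2}{D}+\frac{\{y-(1-\theta)u-\theta u'\}^2}{\theta(1-\theta)D}=\frac{(y-u)^2}{\theta D}+\frac{(y-u')^2}{(1-\theta)D}.\qquad\square$$

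Nothing is required of the joint distribution of two such variables $Y$. They may therefore fill a region of any dimension, and the wire is broken whenever exactly one of them is observed.

Every subdivision below includes $\theta=\frac25$ and $\theta=\frac35$, and the two corresponding variables are called the *taps*. By (3.1) their mean has deficit $D/20$.

Let $N$ be a fixed integer and let $U$ have deficit $s>0$. To *transmit* $U$ is to create the $N$ wires
$$(U+\sqrt s\,\xi_r,\;U+\sqrt s\,\xi_r'),\qquad 1\le r\le N,$$
each of length $2s$, and subdivide them. The mean $Y$ of their $2N$ taps is the *copy* of $U$. Each tap differs from $U$ by fresh noise of variance $s$, and this noise is independent between wires. Thus
$$Y-U\text{ is fresh and }\operatorname{Var}(Y-U)\le s/N.\tag{3.3}$$

**4. Construction of the field.** The field is built by repeated interpolation on finer grids. Every value passed to a finer scale is transmitted through wires, and every wire is given regions of all smaller sizes in which a single site can break it. Interpolation between neighbouring cells is confined to thin strips.

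Fix $d$, $H$ and $\kappa$. Put
$$M=3^d,\qquad \ell=\lceil 2(d+1)/H\rceil,\qquad m=d(\ell+2)+2,$$
and choose an integer $T$ with $(1-H)T>Mm$. Next $N$ is taken large in terms of $d$ and $T$. Finally an integer $b$ is taken sufficiently large, and we set
$$B=b^T,\quad \eta=b^{-m},\quad L=\lceil b^{H/2}\rceil,\quad D_j=b^{-2Hj},\quad s_k=D_{kT}/100 .$$
The construction starts at an arbitrary level $k_0\ge1$. Constants denoted by $C$ or $C_0$ depend only on $d,H,\kappa,T,N$. Constants denoted by $C'$ may also depend on $b$ and $k_0$.

*The tree.* The *cells* of level $k$ are the cubes of the regular partition of $[0,1]^d$ with side $B^{-k}$. We identify a cell $c$ with its index $(c_1,\dots,c_d)$, where $0\le c_i<B^k$. Boxes are half-open when they form partitions and closed when they are domains of functions.

If $c_i>0$, the $i$th *strip* of $c$ is the initial part of its $i$th side, with relative length
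$$\eta^{3^{i-1}}\text{ for odd }c_i,\qquad \eta^{2\cdot3^{i-1}}\text{ for even }c_i .$$
For $I\subset\{i:c_i>0\}$, let $Q(c,I)$ be the box of points of $c$ whose $i$th coordinate lies in the strip for all $i\in I$. The *zone* $Z(c,I)$ consists of the points for which this holds precisely when $i\in I$. By uniqueness of ternary expansions:

(4.1) *At a given level, the volume of $Q(c,I)$ determines $I$ and the parities of $c_i$, $i\in I$. Unequal volumes differ by a factor of at least $1/\eta$.*

Let $c$ have level $k\ge k_0$. For $I\neq\emptyset$ we introduce a node $(c,I)$ with box $Q(c,I)$. It is called a *junction* and is a child of $c$. The symbol $(c,\emptyset)$ stands for $c$ itself.

For each $I$, including $\emptyset$, start from $Q(c,I)$ and cut every side longer than $B^{-k-1}$ into $b$ equal parts. Keep the resulting boxes that meet $Z(c,I)$, and repeat until cells of level $k+1$ are reached. Each box kept is a node, and is a child of the node from which it was cut. These nodes and the junctions are the nodes of *step* $k$. Thus a cell of level $k+1$ belongs to step $k$, and its children belong to step $k+1$.

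We write $Q(\nu)$ for the box of such a node and $R(\nu)=Q(\nu)\cap Z(c,I)$ for its *region*. The regions of the children of a node partition its region. The region is obtained from the box by removing, from some of the sides that are cut next, an initial part of relative length at most $1/b$.

A node has *generation* $j$ if its longest side is $b^{-j}$. A node of step $k$ is *flat* if some side has length $B^{-k-1}$. At least $T-Mm$ cuts are needed to get from $Q(c,I)$ to a flat node.

For $e\in\{0,\frac12,1\}^I$, put $(c,I)_e=(c',I')$, where $I'=\{i:e_i=\frac12\}$ and $c'$ is obtained by lowering $c_i$ by one whenever $e_i=0$. Write $e^*=(\frac12,\dots,\frac12)$. The *feeders* of a junction $(c,I)$ are the nodes $(c,I)_e$ with $e\ne e^*$. They include $c$, and their boxes have at least $1/\eta$ times its volume. Any other node has its parent as its only feeder.

*Interpolation with constant variance.* Each cell $c$ of level $k$ will carry a variable $y_c$ of deficit $s_k$. At level $k_0$ these variables have an arbitrary regular joint distribution.

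Suppose they are given at level $k$. For $v\in\{0,1\}^I$, let $y_v$ be the variable of the cell $(c,I)_v$. Put $\zeta_{(c,\emptyset)}=y_c$, and for a junction put
$$\zeta_{(c,I)}=\Big(\sum\|y_v-y_{v'}\|^2\Big)^{1/2}\xi_{(c,I)},$$
where the sum is over unordered pairs of opposite vertices of $\{0,1\}^I$. Let
$$\psi_0(u)=\cos^2\tfrac{\pi u}2,\qquad\psi_1(u)=\sin^2\tfrac{\pi u}2,\qquad\psi_{1/2}(u)=\sin\tfrac{\pi u}2\cos\tfrac{\pi u}2 .$$
For $t\in Q(c,I)$, let $u_i\in[0,1]$ be its relative position in the $i$th strip, and set
$$\psi_e(t)=\prod_{i\in I}\psi_{e_i}(u_i),\qquad F_{c,I}(t)=\sum_e\psi_e(t)\,\zeta_{(c,I)_e}.$$

The functions $F_{c,I}$ agree on common faces of zones, so they define a continuous map $F$ from $[0,1]^d$ into $L^2$. Moreover $\sum_v\psi_v=1$ and $\psi_v\psi_{v'}=\psi_{(v+v')/2}^2$, while
$$\operatorname{Var}\sum_v\psi_vy_v=1-s_k-\sum_{\{v,v'\}}\psi_v\psi_{v'}\|y_v-y_{v'}\|^2 .$$
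The junction terms restore the last sum exactly. Hence every $F_{c,I}(t)$ has deficit $s_k$.

Let $p_e$ be a point of $Q(c,I)$ with $u=e$. Let $w_e$ be the product formed like $\psi_e$ from the three functions $\psi_0-\psi_{1/2}$, $2\psi_{1/2}$, $\psi_1-\psi_{1/2}$, indexed by $0,\frac12,1$. Checking one coordinate at a time gives $\sum_ew_e=1$, $w_e(p_{e'})=\delta_{ee'}$ and
$$F_{c,I}=\sum_ew_eF_{c,I}(p_e),\qquad F_{c,I}(p_{e^*})=\sum_{e\ne e^*}\alpha_eF_{c,I}(p_e)+2^{-|I|}\zeta_{(c,I)}.\tag{4.2}$$
Here $\alpha_e=-(-\frac12)^{r(e)}$, where $r(e)$ counts the coordinates of $e$ different from $\frac12$. For $I\ne\emptyset$ the $\alpha_e$ sum to one. Note that $F_{c,I}(p_e)$ is the central value of the function attached to $(c,I)_e$.

*Plateaus.* Fix $M$ disjoint closed cubes $P_1,\dots,P_M$ in $(\frac14,\frac34)^d$, and transfer them to any box by rescaling the coordinates. Given at most $M$ points $p_i$ of the box, a *plateau map* is a map $\gamma$ of the box into itself with three properties. It is the identity outside the middle half, it equals $p_i$ on $P_i$, and its Lipschitz constant in the rescaled coordinates is at most $C_0$. Such a map is obtained by Lipschitz extension and truncation of each coordinate.

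*The variables.* Each node $\nu$ receives a continuous *output* $g_\nu:Q(\nu)\to L^2$, whose range has an affine hull of dimension less than $M$. It also receives some wires. A cell of level $k_0$ has output $y_c$ and no wires. Nodes are treated after their feeders.

Each wire of a node of generation $j$ is subdivided at the multiples of $\frac15$ and at the endpoints of $2L$ disjoint closed intervals. Of these intervals, $L$ lie in $(\frac15,\frac25)$ and $L$ in $(\frac35,\frac45)$, and they are chosen to give subwires of length $D_{j+1}$. All these subwires are handed to distinct children that are not junctions. Such children are *breakers*. Children that are neither breakers nor junctions are *relays*.

(a) A breaker has only the wire handed to it. Its output is constant and equal to the mean of the taps of this wire.

(b) Let $\nu$ be a relay with parent $\pi$. If $\nu$ is not flat, apply Lemma 1.2 to $g_\pi$ on $Q(\nu)$ and transmit each $g_\pi(p_i)$, obtaining copies $Y_i$. With a plateau map $\gamma_\nu$ for the $p_i$, put
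$$g_\nu(t)=\sum_iw_i(\gamma_\nu(t))\,Y_i .\tag{4.3}$$
If $\nu$ is flat, transmit only the value of $g_\pi$ at the centre of $Q(\nu)$, and let $g_\nu$ be constantly equal to the copy.

(c) Put $z_{(c,\emptyset)}=y_c$. A junction $\nu=(c,I)$ transmits $z_{(c,I)_e}$ for each $e\ne e^*$, obtaining copies $Y_e$, and sets
$$z_\nu=Y_{e^*}=\sum_{e\ne e^*}\alpha_eY_e+2^{-|I|}\zeta_{(c,I)} .$$
Its output is given by (4.3), with the functions $w_e$ and a plateau map for the $p_e$.

(d) If the node is a cell $c$ of level $k+1$, fresh noise is added to the constant output from (a) or (b) so that the deficit becomes $s_{k+1}$. The result is $y_c$, and it replaces the output.

Breakers are placed in the middle half of the parent's box in every direction that is cut. Their regions therefore equal their boxes. If the parent has a plateau map, the breakers receiving subwires from the transmission that produced $Y_i$ are placed inside $P_i$, where the parent's output equals $Y_i$. There is room for them because $2LN=o(b)$.

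LEMMA 4.1. *For large $N$, and then large $b$, the construction is well defined, and the noise in (d) is nondegenerate. A variable transmitted by a node of step $k$ and generation $j$ has deficit between $D_j/200$ and $D_{kT}$. For a junction $\nu=(c,I)$ of step $k$,*
$$\|g_\nu(t)-F_{c,I}(\gamma_\nu(t))\|^2\le s_k/4 .\tag{4.4}$$

PROOF. We proceed in the order of construction. Compare (c) with (4.2), and use (3.3) and induction on $|I|$. Each of $z_\nu$ and $g_\nu(t)$ equals the corresponding value of $F_{c,I}$ plus a combination of transmission errors. This combination is independent of $F$, and its variance is at most $s_k/N$ times a constant depending only on $d$. For large $N$ we obtain (4.4), and the deficits lie in $[\frac34s_k,s_k]$.

A chain of consecutive relays in step $k$ starts from one of three kinds of output. It may be that of a junction, that of a cell of level $k$, with deficit $s_k$, or that of a breaker of some generation $j'$, with deficit $D_{j'}/20$. Put $s=s_k$ in the first two cases and $s=D_{j'}/20$ in the third. By (3.3) and $|w_i|\le1$, each output value of a relay is an output value of its parent plus independent noise of variance at most $Ms/N$. The chain has at most $T$ members, so for $N\ge4MT$ all deficits stay in $[s/2,s]$.

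This proves the stated bounds. It also shows that the deficit before (d) is at least $\min(D_{(k+1)T}/40,\;D_{kT}/200)$, which exceeds $s_{k+1}$.

Finally, every wire of a node of generation $j$ has length at least $D_j/100$. The required intervals thus have length at most $100b^{-2H}$, and $L$ of them fit into an interval of length $\frac15$ when $b$ is large. □

**5. The prediction variances.** Let $c_k(t)$ be the cell of level $k$ containing $t$. Let $J_k$ be the maximum of $\|y_c-y_{c'}\|$ over cells of level $k$ that touch.

LEMMA 5.1. *For large $b$, the limit $X(t)=\lim_ky_{c_k(t)}$ exists in $L^2$ and has variance one. It satisfies $\|X(t)-X(t')\|\le C'|t-t'|^H$ and*
$$\|X(t)-y_{c_{k_0}(t)}\|\le C\big(J_{k_0}+B^{-(k_0-2)H}\big).\tag{5.1}$$

PROOF. Consider step $k$. Let $\gamma_\nu$ be the identity for a breaker, and the constant map to the centre for a flat relay. If $\nu$ is not a junction and has parent $\pi$, then
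$$\|g_\nu(t)-g_\pi(\gamma_\nu(t))\|\le CB^{-(k-1)H}.\tag{5.2}$$
For a relay this follows from (3.3) and Lemma 4.1. For a breaker, $g_\pi$ is constant on $Q(\nu)$. Both this constant and $g_\nu$ lie within $CB^{-(k-1)H}$ of the ends of the breaker's wire, since all wires and deficits in steps $k-1$ and $k$ are bounded by $2D_{(k-1)T}$. The noise in (d) satisfies the same bound.

Define $\tilde F=F$ on the zones $Z(c,\emptyset)$. In another zone, let $\nu_0=(c,I),\nu_1,\dots,\nu_r$ be a line of descent that ends at its first flat node, and put
$$\tilde F=F_{c,I}\circ\gamma_{\nu_0}\circ\dots\circ\gamma_{\nu_{r-1}}\qquad\text{on }R(\nu_r).$$
Each of these maps $\gamma_{\nu_i}$ is the identity on the boundary of $R(\nu_i)$. Inserting them one after another therefore preserves continuity, and $\tilde F$ is continuous on $[0,1]^d$.

In rescaled coordinates $F_{c,I}$ has Lipschitz constant at most $CJ_k$. Since $T-Mm\le r\le T$, the composite above varies on $Q(\nu_r)$ by at most
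$$C(C_0/b)^rJ_k\le Cb^{-(T-Mm)}J_k .$$
By (4.4) and (5.2), a cell $c'$ of level $k+1$ thus satisfies
$$\|y_{c'}-\tilde F(t)\|\le Cb^{-(T-Mm)}J_k+CB^{-(k-1)H}$$
at every point $t$ of its closure. Because $T-Mm>HT$, it follows for large $b$ that
$$J_{k+1}\le\tfrac12B^{-H}J_k+CB^{-(k-1)H}.$$
Hence $J_k\le B^{-(k-k_0)H}J_{k_0}+CB^{-(k-2)H}$.

We also have $\|\tilde F(t)-y_{c_k(t)}\|\le CJ_k$, and so
$$\|y_{c_{k+1}(t)}-y_{c_k(t)}\|\le C(J_k+B^{-(k-1)H}).$$
Summation gives convergence, (5.1), and $\|X(t)-y_{c_k(t)}\|\le C'B^{-kH}$. Points at distance at most $B^{-k}$ lie in equal or touching cells of level $k$, which gives the Hölder bound. The variance is one because $s_k\to0$. □

The *noise* of a node is the span of the fresh variables it introduces. We count $\xi_{(c,I)}$ as introduced by $(c,I)$. Every variable made by a node of some step is an affine combination of variables made by its feeders, plus an element of its own noise.

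We say that $\nu$ *reaches* $\nu'$ if $\nu=\nu'$ or there is a sequence from $\nu$ to $\nu'$ in which each node feeds the next. A node reaches a point $t$ if it reaches a cell containing $t$. Only nodes that reach $t$ contribute to $X(t)$.

The cells of level $l+1$ reached by a cell $c$ of level $l$ lie in $c+[0,\eta B^{-l}]^d$. By iteration,
$$c\text{ reaches }t\quad\Longrightarrow\quad t\in c+[0,2\eta B^{-l}]^d .\tag{5.3}$$
In particular, at most $2^d$ cells of any level reach a given point.

LEMMA 5.2. *The field $X$ has exponent $H$. Its values at finitely many distinct points have a regular conditional distribution given the variables made by any finite set of nodes.*

PROOF. Let $c$ be a cell of level $l>k_0$. Other nodes use only $y_c$ and the ends of the subwires that $c$ hands out. We find a variable $V_c$ in the noise of $c$ that has covariance one with all of these.

If $c$ is a relay transmitting a variable of deficit $s$, take $V_c=\sum_r(\xi_r+\xi'_r)/\sqrt s$. If $c$ is a breaker with bridge $\beta$, take
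$$V_c=5D_{lT}^{-1/2}\{\beta(\tfrac15)+\beta(\tfrac45)\},$$
which has covariance one with $W(\theta)$ for $\frac15\le\theta\le\frac45$. In both cases $\operatorname{Var}V_c\le CB^{2lH}$.

Let $V$ be the sum of the $V_c$ over the cells of level $l$ that reach $t$. All later combinations are affine, so $\operatorname{Cov}(V,X(t))=1$. By (5.3), $\operatorname{Cov}(V,X(t'))=0$ whenever $|t-t'|>2B^{-l}$. The Cauchy–Schwarz inequality now gives
$$\operatorname{Var}\{X(t)\mid X(t'),\ |t-t'|>2B^{-l}\}\ge1/\operatorname{Var}V .$$
Taking the least $l>k_0$ with $2B^{-l}<\operatorname{dist}(t,S)$ proves the lower bound in (1.1). The upper bound follows from Lemma 5.1.

For large $l$, $V$ is also independent of the variables of any given finite set of nodes. This proves the last assertion. □

**6. The marginal distributions.** Fix $n$, and put
$$\Lambda=b^{d(\ell+1)},\qquad\varepsilon=b^{-d-1},$$
so that $\eta\Lambda<\varepsilon$. The *size* of a node is $\lambda(\nu)=n\operatorname{vol}Q(\nu)$. A node is *large* if its size exceeds $\Lambda$, and *small* otherwise. Feeders of large nodes are large. Let $k$ be the last level whose cells are large, and assume that $n$ is so large that $k>k_0$.

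A *terminal* is a small node with a large parent. All terminals belong to step $k$, and their regions partition the cube. Each small node is a terminal or a descendant of one, and a small node with a large feeder is a terminal.

A terminal junction is *light* if its size is less than $\varepsilon$, and *medium* otherwise. Since $\eta\Lambda<\varepsilon$, all feeders of a medium junction are large.

Let $\mathscr T(t)$ be the set of terminals that reach $t$, and let $A_\tau=\{t:\tau\in\mathscr T(t)\}$. The *exceptional set* $\mathscr E$ is the union of two parts. The first consists of the regions of the light junctions. The second consists of all points with a coordinate in $B^{-l}(\mathbb Z+[0,2\eta])$ for $l=k+1$ or $l=k+2$.

LEMMA 6.1. *We always have $|\mathscr T(t)|\le6^d$. If $t\notin\mathscr E$, then $\mathscr T(t)$ consists of the terminal whose region contains $t$. For every terminal $\tau$,*
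$$n\operatorname{vol}A_\tau\le C\Lambda,\qquad n\operatorname{vol}(A_\tau\cap\mathscr E)\le C\varepsilon .$$

PROOF. At most $2^d$ cells of level $k+1$ reach $t$, and each is reached by at most $3^d$ terminals. If $t\notin\mathscr E$, then by (5.3) the only such cell is $c_{k+1}(t)$. The terminal containing it is not a light junction, so all its feeders are large. Hence no other terminal reaches $t$.

The cells of level $k+1$ reached by $\tau$ fill $R(\tau)$. If $\tau$ is a junction, they also fill the regions of at most $3^d$ other junctions, each of size at most $\eta\Lambda$. By (5.3), passing from these cells to $A_\tau$ adds a fraction at most $C\eta$ of their volume. The second part of $\mathscr E$ occupies a fraction at most $4d\eta$ of each cell. The first part meets $R(\tau)$ only if $\tau$ is itself light. The two bounds follow. □

Let $\Xi$ be the finite vector of the following variables made by large nodes: ends of wires, subdivision points, the $y_c$ and the $z_\nu$. Each is created with positive conditional variance, so $\Xi$ is regular.

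The *hub* of a large node consists of its taps, its variable $y_c$ or $z_\nu$ if it has one, and the ends of all wires by which large nodes transmit its values. The hubs of the cells of level $k_0$ are united into one *initial hub*. Distinct hubs are disjoint.

Multiply the conditional densities in the order of construction and apply (3.2). Each transmission takes its input from a single feeder. Consequently the density of $\Xi$ is a product of

- factors that involve one hub only, and
- link factors between consecutive variables of $\Xi$ along each wire created by a transmission.

Among the link factors are those of the wires of the terminal breakers. We call these *breakable*.

Form connected components of the variables in $\Xi$, using the hubs and the links that are not breakable. Then, for each medium junction, unite the components containing the hubs of its feeders. The resulting sets are the *islands*.

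A terminal breaker *touches* the islands containing the ends of its wire. Any other terminal touches the islands containing the hubs of its large feeders. Thus the variables of $\Xi$ used by a terminal lie in the islands it touches.

LEMMA 6.2. *Every terminal touches between one and $3^d$ islands, and a relay or medium junction touches exactly one. The island containing the initial hub is touched by at most $C'$ terminals. Every other island is touched by at most $Cb^d$.*

PROOF. Consider a wire of a large node. Its pair of taps is flanked on both sides by subwires handed to breakers. Each such subwire is either breakable or is itself the wire of a large node. Induction upwards from the terminals shows that, along a wire created by a transmission, a breakable link lies between any two tap pairs, and between any tap pair and either end.

Before the final unions, each component therefore contains at most one hub. It consists of that hub and stretches of wire extending to the next breakable links, or else of a single stretch between two breakable links. A hub other than the initial one has at most $Cb^d$ variables and feeds at most $Cb^d$ nodes. For the initial hub these numbers are at most $C'$.

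By (4.1) and $\eta\Lambda<\varepsilon$, all medium junctions $(c,I)$ have the same $I$ and the same parities of $c_i$, $i\in I$. Their blocks of cells $c-\{0,1\}^I$ are then disjoint, and so are their sets of feeders. Each island is thus a union of at most $3^d$ components, and the assertions follow. □

For a terminal breaker $\tau$, descend through breakers only, stopping on each line at the first node of size at most one. Let $\mathscr S(\tau)$ be the set of nodes obtained.

We have $b^{d\ell}<\lambda(\tau)\le b^{d(\ell+1)}$, and each descent divides the size by a factor between $b$ and $b^d$. So the number of descents is at least $\ell$ and at most $d(\ell+1)<T$. The nodes of $\mathscr S(\tau)$ therefore belong to steps $k$ and $k+1$. They have disjoint regions, and
$$|\mathscr S(\tau)|\ge(2L)^\ell\ge b^{d+1},\qquad \tfrac12b^{-d}\le n\operatorname{vol}(R(\sigma)\setminus\mathscr E)\le1\quad\text{for }\sigma\in\mathscr S(\tau).\tag{6.1}$$
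To see the lower bound on the volume, note that $R(\sigma)$ is either a union of cells of level $k+1$, or a union of cells of level $k+2$ in the middle half of a cell of level $k+1$. In either case $\mathscr E$ occupies a fraction at most $4d\eta$ of it.

Now let a finite set of distinct sites be given. We say that $\tau$ *fails* if no $\sigma\in\mathscr S(\tau)$ has exactly one site in $R(\sigma)\setminus\mathscr E$.

LEMMA 6.3. *Let $\tau$ be a terminal breaker with wire $(U,U')$. Suppose that $\tau$ does not fail and that $A_\tau\cap\mathscr E$ contains no site. Let $x$ denote the values at the sites in $A_\tau$. Then their conditional density given $\Xi$ satisfies*
$$\phi(u,u')\,p(x\mid u,u')=h(u,x)\,h'(u',x)$$
*for some positive functions $h,h'$.*

PROOF. Choose $\sigma\in\mathscr S(\tau)$ containing exactly one site, and let $\tau=\nu_0,\dots,\nu_r=\sigma$ be its line of descent. Introduce the subdivision points made by $\nu_0,\dots,\nu_{r-1}$, and also $y_c$ if one of these nodes is a cell $c$. By (3.2), $\phi(u,u')$ times their conditional density is a product of consecutive link factors, together with a factor joining $y_c$ to the taps of $c$. One of the links is the wire of $\sigma$. Call the variables *left* or *right* according to their side of this link, placing $y_c$ with its taps.

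Each site $t$ in $A_\tau$ lies outside $\mathscr E$. By (5.3), the only cells of levels $k+1$ and $k+2$ that reach $t$ are those containing it. Moreover, $t$ lies in the region of no junction of step $k+1$.

Hence $t$ lies in the region of a unique node $\omega$ that is either $\sigma$, or a relay or breaker branching off the line of descent. The value $X(t)$ is an affine combination of the variables that $\omega$ takes from its parent, plus noise of $\omega$ and its descendants. These noises are independent for distinct $\omega$, so the conditional density of $x$ is a product over $\omega$.

A relay $\omega$ uses only its parent's taps, or $y_c$. A breaker $\omega\ne\sigma$ uses the ends of a subwire disjoint from that of $\sigma$. So the factor of each $\omega\ne\sigma$ involves hidden variables on one side only.

There remain the link factor of $\sigma$ and the factor of its single site. The value at this site has variance one, and its noise is nondegenerate by Lemma 5.2. Lemma 3.2 splits the product of these two factors into a left and a right part. We may now integrate out the introduced variables on the two sides separately. □

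Let $\mathscr I(t)$ be the set of islands touched by members of $\mathscr T(t)$, so that $|\mathscr I(t)|\le18^d$. Define a graph $\mathscr G$ on the islands as follows. For each site $t\in\mathscr E$, join all members of $\mathscr I(t)$ to each other. For each failing terminal breaker, join the islands it touches.

PROPOSITION 6.4. *If two sites $t,t'$ are adjacent in the concentration graph, then some component of $\mathscr G$ meets both $\mathscr I(t)$ and $\mathscr I(t')$.*

PROOF. Divide the sites into groups, using the equivalence relation generated by $\mathscr T(t)\cap\mathscr T(t')\ne\emptyset$. Different groups involve the noise of different small nodes, so they are independent given $\Xi$. The joint density is therefore the density of $\Xi$ times one factor for each group. That factor involves only the islands touched by the terminals of the group.

Suppose a group contains an exceptional site. Only exceptional sites are reached by more than one terminal. So every terminal of the group reaches an exceptional site, and all the islands they touch lie in one component of $\mathscr G$. The same component contains the ends of any breakable links belonging to these terminals.

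A group without exceptional sites has a single terminal, which is not a light junction. If it is a relay or a medium junction, it touches one island. If it is a failing breaker, its islands are joined in $\mathscr G$. If it is a breaker that does not fail, Lemma 6.3 replaces the group's factor and the breakable link by two factors, each involving one island. Finally, a terminal breaker that reaches no site fails, so the ends of its link lie in one component.

We have written the joint density as a product in which the hidden variables of each factor belong to one component of $\mathscr G$. A site $t$ occurs only in factors whose component meets $\mathscr I(t)$. Integrating out $\Xi$ one component at a time gives the result. □

**7. Sparsity of the concentration graph.** It remains to show that the components of $\mathscr G$ are small.

THEOREM 7.1. *Let $d\ge1$, $0<H<1$ and $\kappa\ge1$. Let $K$ be a continuous correlation function on $[0,1]^d$, and let $\delta>0$. There is a Gaussian field $X$ on $[0,1]^d$, with unit variance and continuous sample paths, and a finite constant $C_*$ such that:*

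(i) *$X$ has exponent $H$, that is, (1.1) holds.*

(ii) *For every $\kappa$-design and every $n$, the expected number of edges of $G_n$ is at most $C_*n$.*

(iii) *$|\operatorname{Cov}(X(t),X(t'))-K(t,t')|\le\delta$ for all $t,t'$.*

PROOF. Let $X^0$ be a Gaussian field with covariance $K$. Start the construction with
$$y_c=(1-2s_{k_0})^{1/2}X^0(\text{centre of }c)+s_{k_0}^{1/2}\,\xi_c .$$
These variables have deficit $s_{k_0}$ and a regular joint distribution. The choice of $b$ does not depend on $k_0$, and $J_{k_0}\to0$ as $k_0\to\infty$ by continuity of $K$. By (5.1), $\sup_t\|X(t)-X^0(t)\|\to0$, so (iii) holds for large $k_0$. Lemma 5.2 gives (i). Lemma 5.1 and Kolmogorov's criterion give a version with continuous paths.

For (ii) it is enough to prove, for all large $n$, that
$$P(1\text{ and }2\text{ are adjacent in }G_n)\le C'/n.\tag{7.1}$$
Let $\mu$ be the design distribution, and condition on $t_1,t_2$. Let $\mathscr G^\circ$ be defined like $\mathscr G$, on the same islands, from the sites $t_3,\dots,t_n$ alone. Adding $t_1$ and $t_2$ changes edges only within $\mathscr I(t_1)$ and within $\mathscr I(t_2)$. By Proposition 6.4, adjacency of 1 and 2 therefore implies a path in $\mathscr G^\circ$ from $\mathscr I(t_1)$ to $\mathscr I(t_2)$, possibly of length zero.

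Each edge has a *witness*, which is an exceptional site or a failing breaker. A witness joins a complete set of islands. A shortest path thus has distinct islands and distinct witnesses.

First replace $t_3,\dots,t_n$ by a Poisson process of intensity $(n-2)\mu$. For distinct islands $i,i'$, let $q(i,i')$ be the expected number of witnesses joining them. Failure of $\tau$ is determined by the process in $R(\tau)\setminus\mathscr E$. The failures are therefore independent of each other and of the process in $\mathscr E$. Also, the expected number of tuples of distinct Poisson points in a product of sets is the product of their intensities [Last and Penrose (2017), Theorem 4.4]. Hence, for distinct islands $i_0,\dots,i_r$,
$$P(i_0,\dots,i_r\text{ is a path with distinct witnesses})\le\prod_{j=1}^rq(i_{j-1},i_j).\tag{7.2}$$

By (6.1), each $\sigma\in\mathscr S(\tau)$ has exactly one point in $R(\sigma)\setminus\mathscr E$ with probability at least $b^{-d}/C$, and these events are independent. So $\tau$ fails with probability at most $e^{-b/C}$. For every island $i$ other than the initial one, Lemmas 6.1 and 6.2 now give
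$$\sum_{i'}q(i,i')\le Cb^d(\varepsilon+e^{-b/C})=C(b^{-1}+b^de^{-b/C})\le\tfrac12,$$
provided $b$ is large. This is the last condition on $b$. For the initial island the sum is at most $C'$, and a path visits that island at most once. Thus, for fixed $i_0$ and $r$, the right sides of (7.2) sum to at most $C'2^{-r}$.

We return to $n-2$ independent sites. The event in (7.2) depends only on the sites in the sets $A_\tau$ for terminals $\tau$ touching $i_0,\dots,i_r$. The union of these sets has $\mu$-measure at most $C'(r+1)/n$. If this measure is at most $\frac12$, Lemma 1.1 changes the bound by a constant factor. Otherwise $n\le C'(r+1)$, and the factor is at most $C\sqrt n\le C'(r+1)$.

Finally, the same two lemmas of Section 6 give $\mu\{t:i\in\mathscr I(t)\}\le C'/n$ for every island $i$. Sum over the at most $18^d$ choices of $i_0\in\mathscr I(t_1)$ and over all paths, and integrate over $t_2$. We obtain
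$$P(1\text{ and }2\text{ are adjacent in }G_n\mid t_1)\le\frac{C'}n\sum_{r\ge0}(r+1)2^{-r}.$$
This proves (7.1). □

The weights of the best predictor of one variable from the others are proportional to the corresponding entries of the concentration matrix. Exchangeability of the sites therefore gives exact screening.

COROLLARY 7.2. *For the field of Theorem 7.1, every $\kappa$-design and every $n$, the best predictor of $X(t_{n+1})$ from $X(t_1),\dots,X(t_n)$ has at most $2C_*$ nonzero weights in expectation.*

The order $n$ in (ii) cannot be improved. With probability tending to one, every site is correlated with some other site, and then $G_n$ has no isolated vertex.

The random covariance matrices at $t_1,\dots,t_n$ are exchangeable and consistent under marginalization, and yet their concentration graphs are sparse. This does not conflict with the fact that infinite exchangeable graphs are dense or empty [see Orbanz and Roy (2015)], because $G_n$ need not be the subgraph induced by $G_{n+1}$. When $d>2H$, Theorem 2.1 shows that for some $n$ these distributions fail to be Markov perfect with positive probability.

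We have not determined whether a stationary field can satisfy (i) and (ii) when $d\ge2$, nor whether there is an analogue for differentiable fields.

## REFERENCES

ASSOUAD, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111** 429–448.

BOLIN, D., SIMAS, A. B. and WALLIN, J. (2024). Gaussian Whittle–Matérn fields on metric graphs. *Bernoulli* **30** 1611–1639.

BURDZY, K. and PAL, S. (2011). Markov processes on time-like graphs. *Ann. Probab.* **39** 1332–1364.

DATTA, A., BANERJEE, S., FINLEY, A. O. and GELFAND, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *J. Amer. Statist. Assoc.* **111** 800–812.

DEMPSTER, A. P. (1972). Covariance selection. *Biometrics* **28** 157–175.

FRYDENBERG, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18** 790–805.

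KATZFUSS, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.* **112** 201–214.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LINDGREN, F., RUE, H. and LINDSTRÖM, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. *J. Roy. Statist. Soc. Ser. B* **73** 423–498.

ORBANZ, P. and ROY, D. M. (2015). Bayesian models of graphs, arrays and other exchangeable random structures. *IEEE Trans. Pattern Anal. Mach. Intell.* **37** 437–461.

RUE, H. and HELD, L. (2005). *Gaussian Markov Random Fields: Theory and Applications.* Chapman and Hall/CRC, Boca Raton.

SCHÄFER, F., KATZFUSS, M. and OWHADI, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* **43** A2019–A2046.

STEIN, M. L. (2002). The screening effect in kriging. *Ann. Statist.* **30** 298–323.

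VECCHIA, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. Ser. B* **50** 297–312.
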